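\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\def\R{{\mathbb R}}
\def\W{{\mathcal W}}
\def\G{{\mathcal G}}
\def\Pcal{{\mathcal P}}
\def\one{{\mathbf 1}}

\title{Personalization Makes Privacy a Lower-Order Cost\\ for General Shared Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized learning systems use the data of many users to fit a shared model, from which each user derives a model of their own.
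Private algorithms usually publish the shared model, which can be costly or impossible even when the learning problem is easy.
We show that under user-level joint differential privacy, one can select a shared model and let almost all users act on it without publishing it.
Suppose that the shared models induce $e^d$ distinct assignments of personal models to the $N$ users in the dataset.
For any bounded loss, our algorithm finds a shared model whose total loss is within $O(d/\epsilon)$ of the optimum, and gives all but $\tilde O(d/\epsilon^2)$ users exactly the personal model that it prescribes.
The set of assignments may depend on the private data. No convexity is needed, and the dimensions of the shared and personal models play no role.
Privacy therefore adds only $\tilde O(d/(\epsilon^2N))$ to the classical generalization bound.
For constant $\epsilon$, our optimization guarantee is optimal up to logarithmic factors, and no algorithm in the billboard model can attain it.
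\end{abstract}

\section{Introduction}

Recommendation, text prediction and speech recognition systems serve many users, each of whom has too little data to learn well alone.
A common remedy is to learn a shared model~$w$, such as a representation or an initialization, and to adapt it to each user.
If $\pi(w,z_i)$ denotes the personal model obtained from $w$ and the data $z_i$ of user~$i$, the goal is to solve
\begin{equation}\label{eq:opt}
\min_{w\in\W}\ \Big\{f(w):=\frac1N\sum_{i=1}^N f_i(\pi(w,z_i))\Big\},
\end{equation}
where $f_i$ is the risk of user~$i$.
The natural privacy requirement is \emph{joint differential privacy} \citep[JDP,][]{kearns}: what the other users receive should reveal little about the data of user~$i$.

\citet{bietti} showed that personalization can improve the tradeoff between privacy and accuracy.
For jointly convex losses, they bound the excess risk by a statistical term plus a privacy term that grows with the dimension of~$w$, and they list other models of personalization, including neural networks, as a direction for future work.
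Their algorithm, like most in this area, publishes a differentially private version of~$w$.
This approach cannot work for all learnable models, since even a threshold on the real line cannot be learned privately and published \citep{almm}.
We ask:

\medskip
{\bf Can private personalized learning match the non-private generalization bound, whatever the shared model?}
\medskip

The idea behind our answer is that no user needs to see $w$, since user~$i$ only needs $\pi(w,z_i)$.
Classical learning theory measures the difficulty of~\eqref{eq:opt} by the number $e^d$ of values taken by the tuple $(\pi(w,z_1),\dots,\pi(w,z_N))$ as $w$ varies.
We show that the same number controls the cost of privacy.
With $n$ held-out samples per user, the personal models $\hat y_i$ returned by our algorithm satisfy
\begin{equation}\label{eq:generic}
\E\,\frac1N\sum_{i=1}^N f_i(\hat y_i)-\min_w f(w)\ \le\ \sqrt{\frac{d}{2Nn}}+\tilde O\Big(\frac{d}{\epsilon^2N}\Big).
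\end{equation}
The first term is the usual bound for non-private empirical risk minimization, with the usual constant.
The second is of lower order in~$N$.

Concretely, we give a jointly private version of the exponential mechanism whose range is determined by the private data (Section~\ref{sec:main}).
It applies to every dataset and to personal models of any size.
We then use it to learn classifiers with a shared representation and local heads, for arbitrarily heterogeneous users (Section~\ref{sec:ext}).
In that setting users can fall back on local learning, and the cost of privacy also decreases with~$n$.
Our results are information-theoretic: they assume a trusted server that sees the data, and the algorithm takes exponential time.

\section{Related Work}

\paragraph{Model personalization.}
Generalization bounds for shared representations go back to \citet{baxter}.
Under user-level JDP, \citet{bietti} and \citet{huang} study convex objectives, while \citet{jain} and \citet{snedeker} study shared linear representations.
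These works publish the shared parameters, following the billboard model of \citet{hsu}.
\citet{aliakbarpour} show on specific estimation and classification problems that general JDP algorithms can need far fewer users than billboard algorithms.
Here we give a single algorithm outside the billboard model that applies to general shared models.

\paragraph{Privacy.}
The exponential mechanism \citep{mcsherry} costs $\log|\W|/\epsilon$ and needs a range fixed in advance.
If the model is published, $\log|\W|$ cannot be replaced by a function of the VC dimension \citep{almm,stemmer}.
This becomes possible when public examples are available to define the range \citep{bns,abm}, but our setting has none.

The closest line of work is private prediction \citep{df,btt,dagan,yan}, which releases labels in place of a model.
\citet{naor} also protect the query points. They handle binary labels and i.i.d.\ queries, with a number of examples quadratic in the VC dimension.
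\citet{sanyal} studies jointly private online prediction for Littlestone classes.
These works answer a stream of queries, whereas we serve one batch of users.
On the other hand, each of our users may receive an entire model, the data are arbitrary, and the cost is linear in~$d$.

Our construction uses several earlier ideas.
\citet{bns} and \citet{dagan} run the exponential mechanism over the labelings of a private sample, and amplification by subsampling appears in \citet{klnrs}.
\citet{block} obtain stability by penalizing the squared norm of predictions on public points, and \citet{soloff} study the stability of bagging.
Releasing a majority vote after a noisy test follows \citet{dworklei} and \citet{papernot}.
What we add is a way to commit to an unpublished model through one-bit tags, and to recover the personal models from these tags with small worst-case sensitivity.

\section{Preliminaries}

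This section describes the class of problems that we consider and recalls the privacy notions.

\subsection{Problem setting}

A dataset $D=(z_1,\dots,z_N)$, with $N\ge2$, has one record per user, containing all of that user's data.
A problem consists of a set $\W$ of shared models, a personalization rule $\pi$, and a loss $\ell(y,z)\in[0,1]$ for a personal model $y$ on a record~$z$.
The set $\W$ may be infinite and needs no structure.
We assume that each \emph{menu} $Y(z):=\{\pi(w,z):w\in\W\}$ is finite, but it may be arbitrarily large and may depend on~$z$. Continuous menus are treated in Section~\ref{sec:ext}.
Define the total loss, the set of \emph{profiles}, and its log-size by
\[
s_D(w):=\sum_{i=1}^N\ell(\pi(w,z_i),z_i),\qquad
\Pcal(D):=\big\{(\pi(w,z_i))_{i\le N}:w\in\W\big\},\qquad
d(D):=\log|\Pcal(D)|.
\]

\paragraph{Recommendation example.}
Suppose that each user has a private list of $m$ items and ratings for a few of them.
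Let $w$ be a binary classifier of user--item pairs from a class of VC dimension~$V$, and let $\pi(w,z_i)$ be its predictions on the whole list of user~$i$.
By Sauer's lemma, $d(D)\le V\log(Nm+1)$.
A single menu may contain exponentially many models in~$V$.

\subsection{User-level (joint) differential privacy}

\begin{definition}[JDP; \citealp{kearns}]
Let $M$ be a mechanism with one output per user, and let $M_{-i}$ collect the outputs of all users other than~$i$.
It is $(\epsilon,\delta)$-JDP if
\[
\Pr[M_{-i}(D)\in E]\le e^\epsilon\Pr[M_{-i}(D')\in E]+\delta
\]
for every $i$, every event $E$, and all $D,D'$ that differ only in record~$i$.
\end{definition}

\paragraph{Billboard model.}
A billboard mechanism publishes one $(\epsilon,\delta)$-differentially private message, and each user computes their output from this message and their own record \citep{hsu}.
General JDP mechanisms may send each user a separate message.

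Throughout, $\epsilon,\delta\in(0,1]$, logarithms are natural, and
\[
\Lambda:=\log(10N/\delta).
\]
The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O$ hides logarithmic factors.
We make the usual measurability assumptions on function classes.

\section{Main Algorithm and Analysis}\label{sec:main}

\begin{algorithm}[tb]
\caption{Tag-and-Deliver}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} dataset $D$, privacy parameters $\epsilon,\delta$.
\STATE Set $q=\epsilon/7$, $p=(q/(160\Lambda))^2$, $\sigma^2=1/(128\Lambda)$.
\STATE Independently for each user $j$: with probability $q$, let $\psi_j:Y(z_j)\to\{0,1\}$ be a uniformly random function; otherwise let $\psi_j\equiv0$.
\STATE Let $T(w)=(\psi_j(\pi(w,z_j)))_{j\le N}$ and $S(u)=\min\{s_D(w):T(w)=u\}$.
\STATE Sample $u\in T(\W)$ with probability proportional to $e^{-qS(u)}$.
\STATE For all $A,B\subseteq[N]$, let $\mu^{A,B}$ minimize $J_{A,B}$ in~\eqref{eq:J}.
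\FOR{all users $j$}
\STATE Compute $\bar\nu_j$ as in~\eqref{eq:avg} and sample $\zeta_j\sim\mathcal N(0,\sigma^2)$.
\STATE If $\max_y\bar\nu_j(y)+\zeta_j\ge3/4$, send $\hat y_j=\arg\max_y\bar\nu_j(y)$ to user $j$. Otherwise send $\hat y_j=\bot$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

One might try to run the exponential mechanism directly on $\Pcal(D)$.
The difficulty is that user~$i$ can split one profile of the other users into $|Y(z_i)|$ profiles, which multiplies its weight by as much.
Algorithm~\ref{alg:main} avoids this in two stages.

The \emph{tagging} stage (lines 3--5) hashes the personal models of a secret subset of the users to one bit each.
It runs the exponential mechanism on the resulting bit strings, so a user can split a candidate into at most two.
The selected string $u$ nearly determines the profile, because two profiles that differ on many users are unlikely to have the same tags.

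The \emph{delivery} stage (lines 6--10) recovers the personal models from~$u$.
For a finitely supported distribution $\mu$ on $\W$, let $\nu_j(\mu)$ be the law of $\pi(w,z_j)$ when $w\sim\mu$, viewed as a vector in $\R^{Y(z_j)}$.
For sets of users $A$ and $B$, define
\begin{equation}\label{eq:J}
J_{A,B}(\mu):=32\sum_{j\in A}\Pr_{w\sim\mu}\big[\psi_j(\pi(w,z_j))\ne u_j\big]+\sum_{j\in B}\|\nu_j(\mu)\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.
A minimizer exists since there are finitely many profiles.
The first sum favors agreement with the tags.
The second ensures that one user can move the vector $(\nu_j)_{j\in B}$ of the other users by only a constant.
To reduce this further we average over small random sets:
\begin{equation}\label{eq:avg}
\bar\nu_j:=\E_{A,B}\big[\nu_j(\mu^{A,B})\,\big|\,j\in B\big].
\end{equation}
Here each user belongs to $A$ with probability $p/q$ and to $B$ with probability $p$, all independently, and the expectation is computed exactly.
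Ties in line~9 are broken by a fixed order on $Y(z_j)$.

\paragraph{Privacy analysis.}
The privacy guarantee does not involve the number of profiles.

\begin{theorem}[Privacy]\label{thm:privacy}
For every problem $(\W,\pi,\ell)$, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-JDP.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}.
It shows that a user with $\psi_i\equiv0$ has privacy loss $O(\epsilon)$ in both stages.
A user who holds a tag has constant privacy loss, but this happens secretly and with probability $O(\epsilon)$.

\paragraph{Optimization analysis.}
Let $\hat w$ attain the minimum in the definition of $S(u)$.
This shared model is never released, yet almost every user receives the personal model that it prescribes.
This is our main result, proved in Appendix~\ref{app:opt}.

\begin{theorem}[Optimization]\label{thm:opt}
On every dataset $D$, Algorithm~\ref{alg:main} satisfies
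\[
\E\,s_D(\hat w)\le\min_w s_D(w)+\frac{7d(D)}{\epsilon},
\qquad
\E\,\#\{j:\hat y_j\ne\pi(\hat w,z_j)\}\le C\,\frac{d(D)\Lambda^2}{\epsilon^2}+\delta .
\]
\end{theorem}

Note that the algorithm does not need a bound on $d(D)$, and adapts to its value on the given dataset.

\paragraph{Generalization analysis.}
We obtain a bound on the risk by evaluating the loss on held-out samples.

\begin{assumption}[Held-out samples]\label{ass:data}
Each record has the form $z_i=(x_i,\xi_{i,1},\dots,\xi_{i,n})$, and $\pi(w,z_i)$ depends only on $w$ and~$x_i$.
The $x_i$ are fixed, and the samples $\xi_{i,t}\sim P_i$ are independent.
We use $\ell(y,z_i)=\frac1n\sum_t F(y,\xi_{i,t})$ for a function $F$ with values in $[0,1]$, and set $f_i(y)=\E_{\xi\sim P_i}F(y,\xi)$ and $f_i(\bot)=1$.
\end{assumption}

The part $x_i$ may contain features, unlabeled items and fine-tuning data, and is protected like the rest of the record.
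The distributions $P_i$ are arbitrary.

\begin{theorem}[Generalization]\label{thm:gen}
Under Assumption~\ref{ass:data}, with $d=\max\{1,d(D)\}$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\frac1N\sum_{i=1}^Nf_i(\hat y_i)-\min_wf(w)\le\sqrt{\frac{d}{2Nn}}+C\,\frac{d\Lambda^2}{\epsilon^2N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gen}.
In the recommendation example the privacy term is $\tilde O(V/(\epsilon^2N))$.
Thus a number of users nearly linear in the VC dimension suffices, although every user receives predictions for an entire private list.

\paragraph{Optimality and comparison to the billboard model.}
The two errors in Theorem~\ref{thm:opt} can be combined into
\[
\cost_D(\hat y):=\min_{w}\Big[s_D(w)-\min_{w'}s_D(w')+\#\{j:\hat y_j\ne\pi(w,z_j)\}\Big].
\]
Algorithm~\ref{alg:main} has expected cost at most $Cd(D)\Lambda^2/\epsilon^2+\delta$.
The next result follows from group privacy and the theorem of \citet{almm}; see Appendix~\ref{app:lower}.

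\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge1$ be an integer, $N\ge2k/\epsilon$ and $\delta\le\epsilon/10$. There is a problem with $d(D)\le k\log2$ for all $D$, on which every $(\epsilon,\delta)$-JDP mechanism has expected cost at least $k/(12\epsilon)$ for some dataset.
\item[(b)] There are a constant $c>0$ and a problem with $d(D)\le\log(N+1)$ for all $D$ such that, if $N\ge1/c$, $\epsilon\le0.1$ and $\delta\le c/(N^2\log N)$, every billboard mechanism has expected cost at least $cN$ for some dataset.
\end{enumerate}
\end{proposition}

By (a), Theorem~\ref{thm:opt} is optimal up to a factor $O(\Lambda^2/\epsilon)$.
By (b), separate messages are necessary: they reduce the cost from linear in $N$ to polylogarithmic, for fixed $\epsilon$ and inverse-polynomial~$\delta$.
When $\log|\W|$ is comparable to $d(D)$, or in the convex setting of \citet{bietti}, publishing the shared model can still give better bounds than ours.

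\section{Local Heads, Real-Valued Models}\label{sec:ext}

We now apply Algorithm~\ref{alg:main} to the joint optimization of shared and local parameters under the zero-one loss, where each user needs a classifier for unseen points.
Let $\G_w$ be the set of binary classifiers obtained from the shared model $w$ by varying the local parameter, for instance linear heads on a representation~$\Phi_w$.
Suppose that each $\G_w$ has VC dimension at most $k$, and that $\G=\bigcup_w\G_w$ has VC dimension at most $V$, with $V\ge1$.

User $i$ draws $m\ge n$ independent examples from an arbitrary distribution $P_i$, independently of the other users.
They observe the inputs $X_i$ and the first $n$ labels.
Let $d\ge1$ be such that, for all inputs, the tuple of restrictions $(\G_w|_{X_1},\dots,\G_w|_{X_N})$ takes at most $e^d$ values as $w$ varies.
Write $e_i$ and $\hat e_i$ for the population and empirical errors of user~$i$, and $e_i^*$ and $\hat e_i^*$ for their infima over~$\G$.
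The accuracy of local learning is
\[
a:=C_0\sqrt{\frac{V+\log(Nn)}{n}},
\]
where $C_0$ is a sufficiently large absolute constant.

Let $\pi(w,z_i)$ be the labeling in $\G_w|_{X_i}$ with the smallest empirical error, with ties broken lexicographically.
We run Algorithm~\ref{alg:main} with the loss
\[
\ell(y,z_i)=\min\{1,(\hat e_i(y)-\hat e_i^*)/a\}.
\]
If $\hat y_i\ne\bot$ and $\hat e_i(\hat y_i)\le\hat e_i^*+a$, user $i$ \emph{accepts} the message and picks any $\hat g_i\in\G$ that agrees with $\hat y_i$ on~$X_i$.
Otherwise they pick a minimizer $\hat g_i$ of $\hat e_i$ over~$\G$.

\begin{theorem}[Generalization with local heads]\label{thm:heads}
This procedure is $(\epsilon,\delta)$-JDP, and
\begin{multline*}
\E\,\frac1N\sum_{i=1}^Ne_i(\hat g_i)\le\inf_w\frac1N\sum_{i=1}^N\min\Big\{\inf_{g\in\G_w}e_i(g),\ e_i^*+a\Big\}\\
+C\bigg(\sqrt{\frac kn}+\sqrt{\frac{d}{Nn}}+\frac{V\log(m+1)}{m}+a\,\frac{d\Lambda^2}{\epsilon^2N}\bigg).
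\end{multline*}
\end{theorem}

The proof is in Appendix~\ref{app:heads}.
The benchmark lets each user choose between the shared model and local learning, so the level of personalization needs no tuning.
The first two error terms are the usual non-private ones for multitask learning.
The third is the cost of rebuilding a classifier from its predictions, and it decreases with the user's unlabeled data.
The last is the error of local learning multiplied by a factor that vanishes as $N$ grows.

\paragraph{Local vs global learning.}
Take any class $\G$ of VC dimension $V$, and let each $\G_w$ be a single classifier.
Then $k=0$ and we may take $d=V\log(Nm+1)$.
Without extra unlabeled data, the excess error over the best global classifier is
\[
\tilde O\bigg(\sqrt{\frac{V}{Nn}}+\frac Vn+\sqrt{\frac Vn}\cdot\frac{V}{\epsilon^2N}\bigg).
\]
Up to logarithms, this improves on the local rate $\sqrt{V/n}$ once $n\gg V$ and $N\gg V/\epsilon^2$.
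It does so even for classes in which private global learning is impossible with any number of users.

\paragraph{Real-valued models.}
Continuous menus can be made finite by rounding to a randomly shifted grid.
This replaces the number of profiles by an empirical covering number.

\begin{corollary}[Covering numbers]\label{cor:cover}
Under Assumption~\ref{ass:data}, suppose that $\pi$ takes values in $[-1,1]^b$, with possibly infinite menus, and that $F(\cdot,\xi)$ is $1$-Lipschitz on $(\R^b,\|\cdot\|_\infty)$.
For every $\tau\in(0,1]$, there is an $(\epsilon,\delta)$-JDP algorithm such that
\[
\E\,\frac1N\sum_{i=1}^Nf_i(\hat y_i)-\inf_wf(w)\le\sqrt{\frac{d_\tau}{2Nn}}+C\bigg(\frac{d_\tau\Lambda^2}{\epsilon^2N}+\frac{\Lambda\sqrt{b\tau}}{\epsilon}\bigg)
\]
whenever $d_\tau\ge1$ and $\Pcal(D)\subset\R^{Nb}$ has a $\tau$-cover in $\|\cdot\|_\infty$ of size at most $e^{d_\tau}$.
\end{corollary}

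See Appendix~\ref{app:cover} for the proof.
For example, let $\pi(w,z_i)$ be the outputs of a norm-bounded neural network on $b$ bounded inputs.
Then $d_\tau=\tilde O(\kappa/\tau^2)$, where $\kappa$ depends on the norms and the depth \citep{golowich,abch}.
The number of users needed is nearly linear in $\kappa$ and independent of the width and the input dimension.
In this case, rounding leads to a slower rate in $N$ than without privacy.

\section{Discussion and Conclusion}

We showed that the cost of joint privacy in personalized learning is controlled by the quantity that controls classical generalization, namely the number of behaviors of the shared model on the users at hand.
Personalization is what makes this possible, since it allows the shared model to remain unpublished.
Several questions are left open.
Our upper and lower bounds differ by a factor $\Lambda^2/\epsilon$, and we do not know the optimal rate for classes described by covering numbers.
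It would also be valuable to implement both stages efficiently given an optimization oracle, and with limited communication.

\appendix

\section{Proofs of Main Results}

We use the following guarantee for Gaussian noise.

\begin{lemma}[Gaussian mechanism; {\citealp[Theorem A.1]{dworkroth}}]\label{lem:gauss}
Let $\epsilon_0,\delta_0\in(0,1)$, let $\|v-v'\|\le\Delta$, and let $\zeta\sim\mathcal N(0,\sigma^2I)$.
If $\sigma\ge c\Delta/\epsilon_0$ for some $c>\sqrt{2\log(1.25/\delta_0)}$, then $\Pr[v+\zeta\in E]\le e^{\epsilon_0}\Pr[v'+\zeta\in E]+\delta_0$ for all events $E$.
\end{lemma}

From now on $\delta_0:=\delta/10$, so that $\Lambda=\log(N/\delta_0)$. The noise in Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:tail}
\Pr[\zeta_j\ge1/8]=\Pr[\zeta_j\le-1/8]\le e^{-1/(128\sigma^2)}=\delta_0/N.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:privacy} (privacy)}\label{app:privacy}

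Fix a user~$i$. The delivery stage is defined for any input $(z_j,\psi_j,u_j)_{j\le N}$.
The next two lemmas compare two such inputs that agree for all $j\ne i$.
We mark the second with primes and write
\[
\Delta^2:=\sum_{j\ne i}\|\bar\nu_j-\bar\nu_j'\|^2 .
\]

\begin{lemma}[Stability]\label{lem:stab}
\leavevmode
\begin{enumerate}
\item[(a)] If $\psi_i\equiv0$, $\psi_i'\equiv0$ and $u_i=u_i'=0$, then $\Delta^2\le p$.
\item[(b)] If $z_i=z_i'$, $\psi_i'\equiv0$ and $u_i'=0$, then $\Delta^2\le16p/q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $A,B$. Let $J,J'$ be the two objectives and $\mu,\mu'$ their minimizers.
Both objectives are defined on all finitely supported distributions on~$\W$.
For $j\ne i$, the linear map $\nu_j$ is the same for both inputs, and we put $h_j=\nu_j(\mu)-\nu_j(\mu')$.
For $t\in(0,1)$,
\[
J(\mu)\le J((1-t)\mu+t\mu')=(1-t)J(\mu)+tJ(\mu')-t(1-t)\sum_{j\in B}\|\nu_j(\mu)-\nu_j(\mu')\|^2 .
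\]
Rearranging and letting $t\to0$ gives $J(\mu')-J(\mu)\ge\sum_{j\in B\setminus\{i\}}\|h_j\|^2$.
Adding the same inequality for $J'$, we get
\begin{equation}\label{eq:strong}
2\sum_{j\in B\setminus\{i\}}\|h_j\|^2\le(J-J')(\mu')-(J-J')(\mu).
\end{equation}
Let $\mathcal E$ be the event $\{i\in B\}$ in case (a), and $\{i\in A\}$ in case (b).
Outside $\mathcal E$ we have $J=J'$, so $h_j=0$ for all $j\in B\setminus\{i\}$.
On $\mathcal E$, the function $J-J'$ takes values in $[-1,1]$ in case (a), and in $[0,32]$ in case (b).
By~\eqref{eq:strong}, $\sum_{j\in B\setminus\{i\}}\|h_j\|^2\le\beta$, with $\beta=1$ and $\beta=16$ respectively.

Let $r=\Pr[\mathcal E]$. For $j\ne i$, the events $\mathcal E$ and $\{j\in B\}$ are independent, so
$\bar\nu_j-\bar\nu_j'=r\,\E[h_j\mid\mathcal E,\,j\in B]$.
Jensen's inequality gives
\[
\|\bar\nu_j-\bar\nu_j'\|^2\le r^2\,\E\big[\|h_j\|^2\,\big|\,\mathcal E,\,j\in B\big]=\frac{r^2}{p}\,\E\big[\one\{j\in B\}\|h_j\|^2\,\big|\,\mathcal E\big].
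\]
Summing over $j\ne i$ yields $\Delta^2\le r^2\beta/p$. Finally, $r=p$ in case (a) and $r=p/q$ in case (b).
\end{proof}

\begin{lemma}[Release]\label{lem:release}
Let $K,K'$ be the laws of $(\hat y_j)_{j\ne i}$ on the two inputs.
If $\Delta\le\epsilon_0/(16\Lambda)$ with $\epsilon_0\in(0,1)$, then $K(E)\le e^{\epsilon_0}K'(E)+5\delta_0$ for all events $E$.
\end{lemma}

\begin{proof}
For $j\ne i$, let $v_j=\max_y\bar\nu_j(y)$ and $v_j'=\max_y\bar\nu_j'(y)$. Then $\|v-v'\|\le\Delta\le1/16$.
Let $I$ be the set of $j\ne i$ for which the two inputs have different maximizers.
If a model has mass above $9/16$ under one input, it has mass above $1/2$ under the other, and is the maximizer for both.
Hence $v_j,v_j'\le9/16$ for $j\in I$.

Let $\tilde K,\tilde K'$ be the laws obtained by forcing $\hat y_j=\bot$ for $j\in I$.
By~\eqref{eq:tail} and a union bound, they are within total variation distance $\delta_0$ of $K$ and $K'$.
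They arise by applying one and the same function to $v+\zeta$ and to $v'+\zeta$.
Lemma~\ref{lem:gauss} applies with $c=\sqrt{2\Lambda}$, because $N\ge2$ and $c\Delta/\epsilon_0\le\sqrt{2\Lambda}/(16\Lambda)=\sigma$.
Therefore
\[
K(E)\le\tilde K(E)+\delta_0\le e^{\epsilon_0}\tilde K'(E)+2\delta_0\le e^{\epsilon_0}K'(E)+(2+e)\delta_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $D,D'$ differ in record~$i$.
The functions $(\psi_j)_{j\ne i}$ have the same law on both datasets, so we condition on them.
The law of $(\hat y_j)_{j\ne i}$ on $D$ is
\[
Q_D=(1-q)Q_D^0+qQ_D^1,
\]
where $Q_D^0$ uses $\psi_i\equiv0$ and $Q_D^1$ uses a uniformly random~$\psi_i$.

\emph{Changing the record of a user without a tag.}
When $\psi_i\equiv0$, the map $T$ does not depend on $z_i$, and $u_i=0$.
Each $S(u)$ changes by at most $1$ between $D$ and $D'$, so the probability of each $u$ changes by a factor of at most $e^{2q}$.
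Given $u$, Lemma~\ref{lem:stab}(a) gives $\Delta\le\sqrt p\le q/(16\Lambda)$, so Lemma~\ref{lem:release} applies with $\epsilon_0=q$.
Averaging over $u$,
\begin{equation}\label{eq:Q0}
Q_D^0(E)\le e^{3q}Q_{D'}^0(E)+5\delta_0 .
\end{equation}

\emph{Removing the tag.}
Fix $D$ and any function $\psi_i$.
The unnormalized weight of a string $u_{-i}$ is the sum of $e^{-qS(u)}$ over its extensions $u\in T(\W)$, of which there are at most two.
If $\psi_i$ is replaced by $0$, this sum is replaced by its largest term.
So the weight decreases by a factor of at most $2$, and the normalizing constant does not increase.
The probability of $u_{-i}$ under $\psi_i$ is therefore at most twice its probability under $\psi_i\equiv0$.

Given $u$, compare the delivery stage with the one in which $(\psi_i,u_i)$ is replaced by $(0,0)$.
Lemma~\ref{lem:stab}(b) gives $\Delta\le4\sqrt p/q=0.4/(16\Lambda)$, so Lemma~\ref{lem:release} applies with $\epsilon_0=0.4$.
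Since $e^{0.4}<3/2$, averaging over $u$ and then over $\psi_i$ gives
\begin{equation}\label{eq:Q1}
Q_D^1(E)\le3Q_D^0(E)+5\delta_0 .
\end{equation}

\emph{Conclusion.}
Combining~\eqref{eq:Q0}, \eqref{eq:Q1} and $Q^0_{D'}(E)\le Q_{D'}(E)/(1-q)$, we obtain
\[
Q_D(E)\le(1+2q)Q_D^0(E)+5q\delta_0\le\frac{(1+2q)e^{3q}}{1-q}\,Q_{D'}(E)+5(1+3q)\delta_0 .
\]
As $q\le1/7$, the multiplicative factor is at most $e^{7q}=e^\epsilon$, and the additive term is at most $10\delta_0=\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt} (optimization)}\label{app:opt}

\begin{proof}
Write $d=d(D)$ and $s^*=\min_ws_D(w)=\min_uS(u)$.

\emph{Loss of the shared model.}
Given the functions $\psi_j$, the string $u$ has probability $e^{-q(S(u)-s^*)}/Z$ with $Z\ge1$.
Its entropy is $q\,\E[S(u)-s^*]+\log Z$, and is at most $\log|T(\W)|\le d$.
Since $s_D(\hat w)=S(u)$, we get $\E\,s_D(\hat w)-s^*\le d/q=7d/\epsilon$.

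\emph{Tags detect disagreement.}
Draw $A,B$ as in~\eqref{eq:avg}, independently of the randomness of the algorithm.
For profiles $y,y'\in\Pcal(D)$, define
\begin{gather*}
H(y,y')=\#\{j:y_j\ne y_j'\},\qquad H_B(y,y')=\#\{j\in B:y_j\ne y_j'\},\\
R_A(y,y')=\#\{j\in A:\psi_j(y_j)\ne\psi_j(y_j')\}.
\end{gather*}
For a fixed pair, $H_B$ is binomial with parameters $H$ and $p$.
Likewise $R_A$ is binomial with parameters $H$ and $(p/q)(q/2)=p/2$.
Thus
\[
\E\,e^{H_B}\le e^{(e-1)pH}\le e^{2pH},\qquad \E\,e^{-R_A}\le e^{-(1-1/e)pH/2}\le e^{-pH/4}.
\]
Let $\Gamma_1=\max_{y,y'}(H_B-2pH)$ and $\Gamma_2=\max_{y,y'}(pH/4-R_A)$.
There are $e^{2d}$ pairs, so $\E\,e^{\Gamma_1}$ and $\E\,e^{\Gamma_2}$ are at most $e^{2d}$, and $\E\,\Gamma_1,\E\,\Gamma_2\le2d$ by Jensen's inequality.
With $\Gamma=\Gamma_1+8\Gamma_2$, we have $\E\,\Gamma\le18d$ and
\begin{equation}\label{eq:detect}
H_B(y,y')\le8R_A(y,y')+\Gamma\qquad\text{for all }y,y'\in\Pcal(D).
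\end{equation}

\emph{The minimizers are close to the selected profile.}
Let $y^0$ be the profile of $\hat w$, so that $u_j=\psi_j(y^0_j)$.
Since~\eqref{eq:detect} holds for all pairs, it applies to $y^0$ even though $y^0$ depends on the $\psi_j$.
Let $y$ be the profile of $w\sim\mu^{A,B}$, and put
\[
\bar H=\E_w H_B(y,y^0)=\sum_{j\in B}\big(1-\nu_j(\mu^{A,B})(y_j^0)\big),\qquad \bar R=\E_wR_A(y,y^0).
\]
The point mass at $\hat w$ has objective value $|B|$. Optimality of $\mu^{A,B}$ gives
\[
32\bar R\le\sum_{j\in B}\big(1-\|\nu_j(\mu^{A,B})\|^2\big)\le2\bar H,
\]
where we used $1-\|\nu\|^2\le1-\nu(y_j^0)^2\le2(1-\nu(y_j^0))$.
Averaging~\eqref{eq:detect} over $w$ yields $\bar H\le8\bar R+\Gamma\le\bar H/2+\Gamma$, so $\bar H\le2\Gamma$.

\emph{Delivery.}
By~\eqref{eq:avg},
\[
\E\sum_{j=1}^N\big(1-\bar\nu_j(y_j^0)\big)=\frac1p\,\E\,\bar H\le\frac{36d}{p}.
\]
User $j$ receives $y_j^0$ whenever $\bar\nu_j(y_j^0)\ge7/8$ and $\zeta_j\ge-1/8$.
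By Markov's inequality and~\eqref{eq:tail}, the expected number of users who do not receive $y_j^0$ is at most $288d/p+\delta_0$.
It remains to substitute $1/p=(1120\Lambda/\epsilon)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen} (generalization)}\label{app:gen}

\begin{proof}
The set $\Pcal(D)$ does not depend on the held-out samples.
For each profile, $f(w)-s_D(w)/N$ is centered, and is sub-Gaussian with variance proxy $1/(4Nn)$ by Hoeffding's lemma.
The maximal inequality over at most $e^d$ profiles gives
\[
\E\max_w\big[f(w)-s_D(w)/N\big]\le\sqrt{d/(2Nn)}.
\]
Also $\E\min_ws_D(w)/N\le\min_wf(w)$.
The first bound of Theorem~\ref{thm:opt} then yields
\[
\E f(\hat w)\le\min_wf(w)+\sqrt{d/(2Nn)}+7d/(\epsilon N).
\]
Each user with $\hat y_i\ne\pi(\hat w,z_i)$ adds at most $1/N$ to the average risk, so the second bound of Theorem~\ref{thm:opt} completes the proof.
\end{proof}

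\subsection{Proof of Proposition~\ref{prop:lower} (lower bounds)}\label{app:lower}

\begin{proof}
In both parts a record is a pair $(x,t)$ with $t\in\{0,1,*\}$, and personal models are bits.
The loss is $\ell(y,(x,t))=\one\{t\ne*,\ y\ne t\}$.

(a) Let $\W=\{0,1\}^k$, $x\in\{0,\dots,k\}$ and $\pi(w,(x,t))=w_x$, with $w_0:=0$.
Let $r=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and draw $w^*$ uniformly from $\W$.
For each $x\in[k]$, the dataset has $r$ records $(x,w^*_x)$ and $r$ records $(x,*)$.
The remaining records are $(0,*)$.

Fix a user with record $(x,*)$, $x\ge1$, and let $\gamma$ be the probability that this user receives $w_x^*$.
Flipping $w_x^*$ changes the records of $r$ other users.
Applying JDP $r$ times and averaging over $w^*$ gives
\[
\gamma\le e^{r\epsilon}(1-\gamma)+re^{r\epsilon}\delta\le e(1-\gamma)+e/10,
\]
so $1-\gamma\ge1/6$.

Let $N_x\le r$ be the number of users with record $(x,*)$ who do not receive $w_x^*$.
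Consider any $w$ in the definition of the cost, and note that $\min s_D=0$.
If $w_x\ne w_x^*$, group $x$ contributes $r$ to $s_D(w)$.
Otherwise it contributes at least $N_x$ mismatches.
The cost is thus at least $\sum_xN_x$, whose expectation is at least $kr/6\ge k/(12\epsilon)$.

(b) Let $x,w\in\mathbb N$ and $\pi(w,(x,t))=\one\{x\ge w\}$, so there are at most $N+1$ profiles.
We use Theorem~1 of \citet{almm} in the following form.
For some $c_0>0$, no $(0.1,c_0/(N^2\log N))$-differentially private algorithm with $N$ examples, proper or not, achieves error at most $1/16$ with probability at least $15/16$ on every distribution over $\mathbb N$ labeled by a threshold.

Suppose that a billboard mechanism has expected cost below $cN$ on every dataset.
Given $N$ i.i.d.\ examples labeled by a threshold $w^*$, replace the last $\lceil N/2\rceil$ labels by $*$ and run the mechanism.
Choose an unlabeled user $j$ uniformly at random.
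Return the classifier that maps $x$ to the output that user $j$ would compute from the published message and the record $(x,*)$, reading $\bot$ as~$0$.
This learner is $(\epsilon,\delta)$-differentially private by post-processing.

Let $\Gamma$ be the largest difference, over all intervals, between the numbers of unlabeled and labeled points in the interval.
The VC inequality gives $\E\,\Gamma\le C\sqrt N$.
Every $w$ disagrees with $w^*$ on at most $s_D(w)+\Gamma$ unlabeled points.
Hence at most $\cost_D(\hat y)+\Gamma$ unlabeled users have an incorrect output, and the classifier errs on $x_j$ with probability at most $2c+C/\sqrt N$.

Substituting a fresh test point for $x_j$ changes one record and preserves the law of the dataset.
By privacy of the message, the expected error on a fresh point is at most $e^\epsilon(2c+C/\sqrt N)+\delta$.
For small enough $c\le c_0$ this is below $1/256$, and Markov's inequality contradicts the cited theorem.
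\end{proof}

\subsection{Proof of Theorem~\ref{thm:heads} (generalization with local heads)}\label{app:heads}

\begin{proof}
Each $\hat g_i$ is computed from $\hat y_i$ and $z_i$ alone, so JDP follows from Theorem~\ref{thm:privacy}.
Given $z_i$, the labeling $\pi(w,z_i)$ is determined by $\G_w|_{X_i}$, so $d(D)\le d$.

\emph{Three standard bounds.}
A class of VC dimension $v$ has Rademacher complexity at most $C\sqrt{v/n}$ on any $n$ points \citep[Chapter 13]{blm}.
By symmetrization, the bounded differences inequality and a union bound, the event
\[
\mathcal E=\Big\{\sup_{g\in\G}|e_i(g)-\hat e_i(g)|\le a/4\ \text{ for all }i\Big\}
\]
has probability at least $1-1/(Nn)$ if $C_0$ is large enough.

Next, let $\rho_i$ be the supremum of $P_i(g\ne g')$ over all $g,g'\in\G$ that agree on~$X_i$.
The $\varepsilon$-net theorem \citep{blumer}, applied to symmetric differences, gives $\E\rho_i\le CV\log(m+1)/m$.

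Finally, let $U=\sup_w\frac1N\sum_i\sup_{g\in\G_w}(e_i(g)-\hat e_i(g))$.
Symmetrization with independent random signs $\varsigma_{i,t}$ gives $\E\,U\le2\,\E\sup_wZ_w$, where
\[
Z_w=\frac1{Nn}\sum_{i=1}^N\sup_{g\in\G_w}\sum_{t=1}^n\varsigma_{i,t}\,\one\{g\text{ errs on example }t\text{ of user }i\}.
\]
Conditionally on the data, there are at most $e^d$ distinct variables $Z_w$.
Each has mean at most $C\sqrt{k/n}$ and, by bounded differences, is sub-Gaussian with variance proxy $1/(Nn)$.
Hence $\E\,U\le C\big(\sqrt{k/n}+\sqrt{d/(Nn)}\big)$.

\emph{The error of one user.}
Define
\[
c_i(w):=\hat e_i^*+a\,\ell(\pi(w,z_i),z_i)=\min\Big\{\min_{g\in\G_w}\hat e_i(g),\ \hat e_i^*+a\Big\}.
\]
Let $y_i^0=\pi(\hat w,z_i)$, and let $g_i\in\G_{\hat w}$ induce this labeling.
We claim that on $\mathcal E$,
\begin{equation}\label{eq:oneuser}
e_i(\hat g_i)\le c_i(\hat w)+\big(e_i(g_i)-\hat e_i(g_i)\big)+\rho_i+2a\,\one\{\hat y_i\ne y_i^0\}.
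\end{equation}
There are three cases.
\begin{itemize}
\item If $\hat y_i=y_i^0$ and the user accepts, then $c_i(\hat w)=\hat e_i(g_i)$ and $e_i(\hat g_i)\le e_i(g_i)+\rho_i$.
\item If $\hat y_i=y_i^0$ and the user does not accept, then $c_i(\hat w)=\hat e_i^*+a$. The left side is at most $\hat e_i^*+a/4$, and the right side is at least $\hat e_i^*+3a/4$.
\item If $\hat y_i\ne y_i^0$, we still have $\hat e_i(\hat g_i)\le\hat e_i^*+a$. The left side is at most $\hat e_i^*+5a/4$, and the right side is at least $\hat e_i^*+7a/4$.
\end{itemize}
Outside $\mathcal E$, inequality~\eqref{eq:oneuser} holds after adding $2$ to its right side.

\emph{Averaging.}
We have $\sum_ic_i(w)=\sum_i\hat e_i^*+a\,s_D(w)$.
For any fixed $w$, averaging~\eqref{eq:oneuser} over $i$ and applying both bounds of Theorem~\ref{thm:opt} gives
\[
\E\,\frac1N\sum_ie_i(\hat g_i)\le\frac1N\sum_i\E\,c_i(w)+\E\,U+\frac1N\sum_i\E\rho_i+Ca\,\frac{d\Lambda^2}{\epsilon^2N}+\frac2{Nn}.
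\]
To conclude, note that $\E\,c_i(w)\le\min\{\inf_{g\in\G_w}e_i(g),\,e_i^*+a\}$ and $1/(Nn)\le\sqrt{d/(Nn)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cover} (covering numbers)}\label{app:cover}

\begin{proof}
Let $\alpha=3\Lambda\sqrt{b\tau}/\epsilon$, so that $\alpha>2\tau$.
For each user and each of the $b$ coordinates, draw an independent uniform shift of the grid $\alpha\mathbb Z$, and append it to the record.
Round the coordinates of $\pi(w,z_i)$ down to these grids, and run Algorithm~\ref{alg:main} on the rounded rule, whose menus are finite.
Theorem~\ref{thm:privacy} holds for every value of the shifts, so the algorithm is JDP.

Fix a $\tau$-cover as in the statement, independently of the shifts and the held-out samples.
For a center $v$, call a coordinate ambiguous if the corresponding entry of $v$ is within $\tau$ of its grid.
Each coordinate is ambiguous independently with probability $2\tau/\alpha$.
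The vectors within distance $\tau$ of $v$ round to at most two values in an ambiguous coordinate, and to one value in any other.
The expected number of rounded profiles is therefore at most $e^{d_\tau}(1+2\tau/\alpha)^{Nb}$.
By Jensen's inequality, its logarithm has expectation at most $d_\tau+2Nb\tau/\alpha$.

We now follow the proof of Theorem~\ref{thm:gen}.
Rounding increases the best risk by at most~$\alpha$.
Every rounded profile is within $\alpha+\tau$ of a center.
The maximal inequality over the centers thus bounds the expected largest gap between risk and empirical loss by $\sqrt{d_\tau/(2Nn)}+2(\alpha+\tau)$.
By Theorem~\ref{thm:opt}, the remaining terms add up to at most
\[
C\,\frac{\Lambda^2}{\epsilon^2}\Big(\frac{d_\tau}{N}+\frac{b\tau}{\alpha}\Big)=C\Big(\frac{d_\tau\Lambda^2}{\epsilon^2N}+\frac\alpha9\Big).
\]
Summing these contributions proves the claim.
\end{proof}

\end{document}
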